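\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\bxi}{\bar\xi}
\DeclareMathOperator{\spn}{sp}
\newcommand{\audit}{\textsc{CP-Audit}}
\newcommand{\Explore}{\textsc{Explore}}
\newcommand{\Refine}{\textsc{Refine}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Track}{\textsc{Track}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{An Auditing Algorithm with Near-Minimax Regret for Markov Decision Processes with Changing Rewards and Transitions}
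\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in a Markov decision process with $S$ states, $A$ actions and diameter at most $D$, whose rewards and transition probabilities change $l$ times during $T$ steps. We give an algorithm that knows neither $l$ nor $D$ and has regret $\tO(\sqrt{DSA(l+1)T}+(l+1)DS^2A)$ with high probability. The first term matches the minimax lower bound up to logarithmic factors. The best previous bound is $\tO(DS\sqrt{A(l+1)T})$, and it requires one of $l$ and $D$ to be known. Under gradual change, the same algorithm attains the optimal leading term without knowing the amount of change. The algorithm learns dual certificates that bound the optimal average reward, and it checks at random times that they still hold.
\end{abstract}

\section{Introduction}
A Markov decision process (MDP) models an agent whose actions determine both its rewards and the situations it meets next \citep{puterman}. Most regret guarantees assume that the MDP is fixed. This assumption fails in a routing network, for example, where a road that used to be slow may become fast. Such a change is hard to notice, because it leaves the reward of the current policy untouched. The learner has to keep trying actions that it believes to be bad, and it has to travel to the states in which they are available. We ask how much regret this must cost, in the switching-MDP setting of \citet{jaksch} and \citet{gajane}.

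\subsection{Main contribution}
\citet{gajane} showed that a sliding-window algorithm, tuned with $l$ and $D$, has regret $\tO(l^{1/3}T^{2/3}D^{2/3}S^{2/3}A^{1/3})$. \citet{wei} improved this to $\tO(DS\sqrt{A(l+1)T})$ when $l$ or $D$ is known. When neither is known, their bound has an additional term of order $T^{3/4}$. We present an algorithm, \audit, that knows neither and has regret
\[
\tO\Big(\sqrt{DSA(l+1)T}+(l+1)DS^2A\Big).
\]
This removes the $T^{3/4}$ term and improves the leading term by a factor $\sqrt{DS}$. The bound is minimax optimal up to logarithmic factors once the average time between changes is at least $DS^3A$. For all other parameter values it still improves on that of Wei and Luo by a factor $\sqrt D$, again up to logarithms. To our knowledge, the optimal leading term had not been attained even with both $l$ and $D$ known. Our theorem allows some drift between the change-points, and so it also gives the optimal leading term for MDPs of bounded variation.

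\subsection{Related work}
For a fixed MDP, \citet{jaksch} proved the upper bound $\tO(DS\sqrt{AT})$ and the lower bound $\Omega(\sqrt{DSAT})$. The gap in the leading term was closed by \citet{zhangji} and \citet{boone}. The smallest additive terms we know of are due to \citet{zamir}. In terms of the bias span $H\le D$, they are $HS^2A$ if $H$ is known and $H^2S^3A$ otherwise.

Gradually changing MDPs were studied by \citet{ortner} and \citet{cheung}, and \citet{mao} proved lower bounds. The change detectors of \citet{alami} and, for episodic MDPs, of \citet{darling} have guarantees that depend on the size or the spacing of the changes.

The closest work is that of \citet{wei}. Their reduction detects changes by starting fresh copies of a stationary learner at random times. Their general theorem turns a stationary bound $c_1\sqrt T+c_2$ into $\tO((c_1+c_2/c_1)\sqrt{(l+1)T})$. The additive term thus enters the leading term, and even a suitable learner with $c_1=\sqrt{DSA}$ and $c_2=DS^2A$ would give a bound that is too large by a factor $S$. We keep their random schedule, which builds on \citet{auer} and \citet{chen}, and their test on the collected reward. We replace the fresh learners by checks of a certificate, which have no additive cost $DS^2A$. \citet{darling} report an error in the analysis of Wei and Luo. We compare with the bounds as stated there, and our proofs do not use them.

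Several other ingredients are known. Our certificates are points on the logarithmic-barrier central path of the linear program of the MDP. For a single state this is inverse gap weighting \citep{abe,foster}, and \citet{lee} used the same barrier on occupancy measures. We test certificates by betting \citep{waudby}. \citet{giacobbe} and \citet{cao} also monitor certificates by betting. Their monitors collect evidence of a violation, whereas our learner must choose its actions so as to collect evidence of validity at every state-action pair. Our initial exploration combines doubling episodes \citep{jaksch}, truncated values \citep{fruit} and bonuses of order $1/n$ \citep{menard,leeoh}. Estimating the diameter by exploration appears in \citet{tarbouriech}. The quadratic transformation in Lemma~\ref{lem:transfer} is a form of the total variance argument \citep{azar}.

\subsection{Outline}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:alg} presents the algorithm and its guarantees. Section~\ref{sec:analysis} derives the main theorem from a sequence of lemmas, which are proved in the appendices. Section~\ref{sec:discussion} discusses what remains open.

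\section{Problem setting}\label{sec:setting}
Let $\sS$ be a set of $S\ge2$ states and $\sA$ a set of $A$ actions. We write $\sX=\sS\times\sA$ and $m=SA$. An MDP $M=(\bar r,p)$ assigns to each pair $x=(s,a)$ a reward distribution on $[0,1]$ with mean $\bar r(x)$ and a distribution $p(\cdot|x)$ of the next state. Its optimal average reward, maximized over policies and initial states, is $\rho^*(M)$.

\begin{definition}[Diameter]
The diameter $D(M)$ is the maximum over $s\ne s'$ of the least expected time in which a policy reaches $s'$ from $s$. If it is finite, then $M$ and $p$ are called communicating.
\end{definition}

An oblivious adversary fixes MDPs $M(t)=(\bar r^t,p^t)$ for $t=1,\dots,T$. At step $t$ the learner observes $s_t$ and chooses $a_t$, possibly at random. The reward $r_t$ and the state $s_{t+1}$ are then drawn from $M(t)$ at the pair $x_t=(s_t,a_t)$.

\begin{definition}[Switching-MDP]
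The sequence $M(1),\dots,M(T)$ is $(l,\xi,D)$-switching if $\{1,\dots,T\}$ can be split into $l+1$ intervals, called segments, with the following property. Each segment has a reference MDP $M=(\bar r,p)$ with $D(M)\le D$ such that, for all steps $t$ of the segment and all $x\in\sX$,
\[
|\bar r^t(x)-\bar r(x)|+D\,\|p^t(\cdot|x)-p(\cdot|x)\|_1\le\xi .
\]
\end{definition}

The setting of \citet{gajane} is the case $\xi=0$. We use their notion of regret.

\begin{definition}[Regret]
With $\rho^*(t)=\rho^*(M(t))$, the regret is $\Delta(T)=\sum_{t=1}^T(\rho^*(t)-r_t)$.
\end{definition}

For a confidence parameter $\delta\in(0,1)$ we put $\iota=\lceil 20+\log(mT^3/\delta)\rceil$. The notation $O(\cdot)$ hides absolute constants only, and $\tO(\cdot)$ also hides powers of $\iota$.

\section{Proposed algorithm: CP-Audit}\label{sec:alg}
For $f:\sS\to\mathbb R$ let $\spn f=\max f-\min f$. For $x=(s,a)$ let
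\[
\nabla_pf(x)=\sum_{s'}p(s'|x)\big(f(s')-f(s)\big),\qquad
\Gamma_pf(x)=\sum_{s'}p(s'|x)\big(f(s')-f(s)\big)^2 .
\]
A \emph{certificate} consists of a number $\gamma$ and a function $v:\sS\to\mathbb R$. Its \emph{slack} in $M=(\bar r,p)$ is the function
\[
g=\gamma-\bar r-\nabla_pv
\]
on $\sX$. If $g\ge0$, then $\rho^*(M)\le\gamma$, whatever the diameter of $M$. Checking that $g\ge0$ means testing the signs of $m$ scalar means, and no transition probabilities have to be estimated for this.

Central Path Audit (\audit) learns certificates $(\gamma_j,v_j)$ of accuracy $\eps_j=2^{-j}$ for the \emph{levels} $j=0,1,2,\dots$. A pair with small slack needs many samples to be checked. On the central path, the slack of each pair is inversely proportional to its frequency under a near-optimal policy. The pairs that need many samples are therefore those that can be visited often at little cost. As a result, level $j$ can be checked in $\tO(Dm/\eps_j^2)$ steps with regret $\tO(Dm/\eps_j)$.

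The subroutines depend on a guess $H$ of the diameter through
\begin{gather*}
B=200H,\qquad K=10^6BS\iota,\qquad Q=2\cdot10^7Bm\iota,\qquad \lambda_j=\frac{\eps_j}{8000B},\\
z_j=4\iota^2\lceil S\eps_j\rceil,\qquad n_j=2Q\iota4^j,\qquad N_j=4Qz_j4^j,\qquad q_{ij}=\frac{2^{i-j}}8 .
\end{gather*}
Note that $N_j/n_j$ is an integer and is at least $8\iota$. For $\alpha\in(0,1]$ and for a positive function $c$ on $\sX$, define
\[
\Phi_\alpha f=(f-\min f)-\frac{\alpha}{20B}(f-\min f)^2,\qquad \Phi=\Phi_1,\qquad
w(p,c)=\sup\{\spn f:\nabla_pf\le c\}.
\]
The quantity $w(p,c)$ plays the role of the diameter when using the pair $x$ costs $c(x)$.

The first subroutine tests the guess $H$ and produces level $0$.

\begin{framed}
\noindent\Explore$(H)$. Repeat the following episode. Reject as soon as $11Km\iota$ steps have been made.
\begin{enumerate}[nosep]
\item Let $n(x)=\max\{1,\text{number of visits to $x$ in this call}\}$. Let $\hat p$ be the empirical transition probabilities, chosen arbitrarily at unvisited pairs.
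\item Let $u$ be the least solution of
\[
u(s)=\min\Big\{B,\ \max\Big\{0,\ \max_a\Big[\frac K{n(s,a)}-1+\sum_{s'}\hat p(s'|s,a)u(s')\Big]\Big\}\Big\}.
\]
\item If $\max u<B$, stop. Output the certificate $\gamma_0=50$, $v_0=\Phi u$ and the estimates $\hat p$ and $\hat g=50-\nabla_{\hat p}v_0$. Accept if $w(\hat p,\hat g)\le120H$, and reject otherwise.
\item Otherwise play actions that maximize the square bracket, until some $x$ has been visited $n(x)$ times in this episode.
\end{enumerate}
\end{framed}

The function $u$ exists, as the limit of the increasing iteration started at $0$. A call takes at most $\tau H$ steps, where $\tau=11Km\iota/H=O(mS\iota^2)$ does not depend on $H$.

The second subroutine makes no steps. It computes the next certificate. For each set $U\subseteq\sX$ of pairs that remain to be checked, it also defines a policy that visits them. These policies need only be computed for the sets that occur.

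\begin{framed}
\noindent\Refine$(j)$. The input is the certificate $(\gamma_{j-1},v_{j-1})$ and the estimates $(\hat p,\hat g)$ of level $j-1$. Raise an alarm unless $\hat p$ is communicating and $\hat g>0$.
\begin{enumerate}[nosep]
\item Let $\nu$ minimize $\langle\nu,\hat g\rangle-\frac{\eps_j}m\sum_x\log\nu(x)$ over the distributions on $\sX$ that satisfy $\langle\nu,\nabla_{\hat p}f\rangle=0$ for all $f$. Put $\psi=\eps_j/(m\nu)$, and take Lagrange multipliers $\kappa\in\mathbb R$ and $f:\sS\to\mathbb R$ with
\begin{equation}\label{eq:kkt}
\psi=\hat g-\kappa-\nabla_{\hat p}f .
\end{equation}
\item Set $\gamma_j=\gamma_{j-1}-0.8\kappa+2\eps_j$ and $v_j=\Phi_{\eps_j}(v_{j-1}+0.9\,\Phi f)$.
\item Put $b_U=\frac m{|U|}\psi\ind_U$ for $U\neq\emptyset$, and $b_\emptyset=\eps_j$. Let $\sigma_U$ be the least $\sigma\ge0$ for which the rewards $\sigma b_U-\hat g$ have optimal average reward $0$ under $\hat p$. Let $f_U$ solve
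\begin{equation}\label{eq:policy}
\max_a\,(\sigma_Ub_U-\hat g+\nabla_{\hat p}f_U)(s,a)=0\qquad(s\in\sS),
\end{equation}
and let $\pi_{j,U}(s)$ be a maximizing action.
\end{enumerate}
\end{framed}

Appendix~\ref{app:refine} shows that these objects exist. The third subroutine checks a certificate. It may be paused and resumed, and it uses only the steps that are assigned to it.

\begin{framed}
\noindent\Run$(i,z)$. Start with $U=\sX$ and $Z(x)=1$ for all $x$. In each assigned step $t$:
\begin{enumerate}[nosep]
\item Play $\pi_{i,U}(s_t)$ and compute $Y^i_t=\gamma_i-r_t+v_i(s_t)-v_i(s_{t+1})$.
\item Multiply $Z(x_t)$ by $1+\lambda_iY^i_t$. If $Z(x_t)\ge e^z$, remove $x_t$ from $U$.
\item Raise an alarm if the run has made $Qz4^i$ steps and $U\ne\emptyset$.
\end{enumerate}
\end{framed}

The fourth subroutine works in blocks. In block $j$, a long run at level $j$ collects the data for the next refinement. It is interrupted by shorter runs, called \emph{audits}, at random positions.

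\begin{framed}
\noindent\Track$(H)$. Call \Explore$(H)$ and raise an alarm if it rejects. Then, for blocks $j=1,2,\dots$:
\begin{enumerate}[nosep]
\item Call \Refine$(j)$. Raise an alarm unless
\begin{equation}\label{eq:checks}
0\le\gamma_j\le50,\qquad \spn v_j\le B,\qquad \gamma_i\le\gamma_j+50\eps_i\quad(0\le i<j).
\end{equation}
\item The block consists of the next $N_j$ steps. For each $i=1,\dots,j$, split it into intervals of length $n_i$, called $i$-intervals. Mark each $i$-interval independently with probability $q_{ij}$. Each marked $i$-interval has its own audit \Run$(i,\iota)$.
\item Assign each step to the audit of the shortest marked interval containing it. Assign the remaining steps to the main run \Run$(j,z_j)$.
\item Raise an alarm as soon as the sum of $\gamma_j-r_t$ over the steps of the block exceeds $1200j\eps_jN_j$.
\item At the end of the block, raise an alarm if $U\ne\emptyset$ in the main run. Otherwise compute the estimates of level $j$ from the steps of the main run: $\hat p$ is the empirical transition law, and $\hat g(x)$ is the mean of $Y^j_t$ over the visits to $x$.
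\end{enumerate}
\end{framed}

It remains to choose $H$. A change during \Explore\ can make the diameter look far larger than it is. We therefore repeat the search at random times, which the adversary cannot foresee, and keep the smallest accepted value.

\begin{framed}
\noindent\audit. The input is $\sS$, $\sA$, $T$ and $\delta$. The algorithm proceeds in epochs. An alarm ends the current epoch, and the next one starts from scratch with $H^*=\infty$.

\smallskip\noindent
At the $k$-th step of an epoch, independently with probability $\min\{1,16\iota/k\}$, abandon all running subroutines and start a new \emph{round}:
\begin{enumerate}[nosep]
\item For $H=1,2,4,\dots$, as long as $H<H^*$, call \Explore$(H)$ and set $H^*=H$ if it accepts.
\item Call \Track$(4H^*)$.
\end{enumerate}
\end{framed}

Our main result is the following bound, which is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
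For every $(l,\xi,D)$-switching MDP and every initial state, with probability at least $1-\delta$ the regret of \audit\ satisfies
\[
\Delta(T)=O\Big(\iota^{7/2}\sqrt{DSA(l+1)T}+\iota^7(l+1)DS^2A+\iota^7\xi T\Big).
\]
\end{theorem}

The algorithm does not depend on $l$, $\xi$ or $D$, so the theorem can be applied with the best triple for the given sequence. For abrupt changes it gives the following regret and sample complexity bounds.

\begin{corollary}\label{cor:switch}
Suppose that the MDP changes $l$ times and always has diameter at most $D$. With probability at least $1-\delta$,
\[
\Delta(T)=\tO\Big(\min\Big\{\sqrt{DSA(l+1)T}+(l+1)DS^2A,\ \ S\sqrt{DA(l+1)T}\Big\}\Big).
\]
On the same event, $\Delta(T)\le\eps T$ whenever $T\ge C\iota^7(l+1)DSA(\eps^{-2}+S\eps^{-1})$, where $C$ is an absolute constant.
\end{corollary}

\citet[Theorem 5]{jaksch} show that for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret $\Omega(\sqrt{DSAT})$ on some MDP with these parameters. Concatenating $l+1$ such problems gives the lower bound $\Omega(\sqrt{DSA(l+1)T})$ for $T\ge(l+1)DSA$; see \citet{mao}. Corollary~\ref{cor:switch} matches it up to logarithmic factors when $T\ge(l+1)DS^3A$.

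For gradual changes, let
\[
V_r=\sum_{t<T}\max_x|\bar r^{t+1}(x)-\bar r^t(x)|,\qquad
V_p=\sum_{t<T}\max_x\|p^{t+1}(\cdot|x)-p^t(\cdot|x)\|_1 .
\]

\begin{corollary}\label{cor:variation}
Suppose that every $M(t)$ has diameter at most $D$, and let $V=V_r+DV_p$. With probability at least $1-\delta$,
\[
\Delta(T)=\tO\Big((DSAV)^{1/3}T^{2/3}+S\sqrt{DAVT}+\sqrt{DSAT}+DS^2A\Big).
\]
\end{corollary}

The first term is at most $D^{2/3}(SA)^{1/3}(V_r+V_p)^{1/3}T^{2/3}$, which is the order of the lower bound of \citet{mao}. The corresponding term of \citet{wei} has $DS^{2/3}A^{1/3}$ in place of $D^{2/3}(SA)^{1/3}$, and it requires the diameter or the variation to be known. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Analysis of Central Path Audit}\label{sec:analysis}
The analysis has two parts. Within one segment, we show that \Track\ raises no alarm until its accuracy reaches the order of $\xi$. Under arbitrary changes, we show that its regret is small until it raises an alarm. Both parts use two deterministic lemmas, proved in Appendix~\ref{app:basic}. The first is standard.

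\begin{lemma}\label{lem:dual}
Let $M=(\bar r,p)$ be an MDP.
\begin{enumerate}[label=(\alph*),nosep]
\item If $(\gamma,v)$ has slack $g$ in $M$, then $\rho^*(M)\le\gamma-\min g$.
\item If $M$ is communicating, then $w(p,c)=cD(M)$ for every constant $c>0$. Moreover, there is a function $h$ with $\spn h\le D(M)$ such that $(\rho^*(M),h)$ has nonnegative slack.
\item If $w(p,c)<\infty$ for a positive function $c$, then $p$ is communicating.
\end{enumerate}
\end{lemma}

The second lemma transfers inequalities from one transition law to another. Its error term is linear in the squared Hellinger distance
\[
d_{p,q}(x)=\sum_{s'}\Big(\sqrt{p(s'|x)}-\sqrt{q(s'|x)}\Big)^2 .
\]

\begin{lemma}\label{lem:transfer}
Let $\spn f\le B$ and $\alpha\in(0,1]$. Then $\Phi_\alpha f$ takes values in $[0,B]$, $\spn\Phi_\alpha f\ge0.95\spn f$, and $\Gamma_p\Phi_\alpha f\le\Gamma_pf$. There is a function $\theta_\alpha$ with values in $[1-\alpha/10,1]$ such that, for all transition laws $p,q$ and all $\beta>0$,
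\begin{align}
\nabla_p\Phi_\alpha f&=\theta_\alpha\nabla_pf-\frac{\alpha}{20B}\Gamma_pf,\label{eq:bend}\\
|\nabla_pf-\nabla_qf|&\le\frac{\Gamma_pf}{\beta B}+(\beta+1)Bd_{p,q},\label{eq:hell}\\
\nabla_p\Phi f&\le\theta_1\nabla_qf+41Bd_{p,q}-\frac{\Gamma_pf}{40B}.\label{eq:transfer}
\end{align}
Moreover, if $c$ is a positive function with $Bd_{p,q}\le c/1000$, then
\begin{equation}\label{eq:width}
w(p,c)\ge0.9\min\{B,w(q,c)\}.
\end{equation}
\end{lemma}

We only need to analyze calls of \Explore\ and \Track\ with $H\le8D$, and Lemmas~\ref{lem:explore}--\ref{lem:track} assume this. Put $\bxi=1600\xi$. In a segment with reference MDP $(\bar r,p)$ we then have
\begin{equation}\label{eq:close}
|\bar r^t(x)-\bar r(x)|+B\,\|p^t(\cdot|x)-p(\cdot|x)\|_1\le\bxi .
\end{equation}
We may assume that $\bxi\le10^{-6}$, since otherwise Theorem~\ref{thm:main} follows from $\Delta(T)\le T$. The remaining lemmas hold for all calls simultaneously on an event of probability at least $1-\delta$, which is described in Appendix~\ref{app:conc}.

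Lemmas~\ref{lem:explore}--\ref{lem:alarm} concern one segment. We write $M=(\bar r,p)$ for its reference MDP, $\rho^*=\rho^*(M)$, and $g_j$ for the slack of $(\gamma_j,v_j)$ in $M$.

\begin{definition}
Level $j$ is \emph{good} if
\[
\gamma_j\le\min\{50,\rho^*+50\eps_j\}\qquad\text{and}\qquad g_j\ge\eps_j\Big(1+\frac{\Gamma_pv_j}{40B}\Big).
\]
It is \emph{accurate} if its estimates satisfy $|\hat g-g_j|\le g_j/20$ and $Bd_{p,\hat p}\le g_j/1000$.
\end{definition}

Suppose that $D(M)\le H$ and that level $j$ is good. Then $\nabla_pv_j\le50$, and $\nabla_pf\le g_j$ implies $\nabla_p(f+v_j)\le50$. Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:good}
\gamma_j\ge\rho^*,\qquad \spn v_j\le50H,\qquad g_j\le B,\qquad w(p,g_j)\le100H .
\end{equation}
If the level is also accurate, then \eqref{eq:width} gives $w(\hat p,g_j)\le112H$, and hence
\begin{equation}\label{eq:empwidth}
w(\hat p,\hat g)\le1.05\,w(\hat p,g_j)\le120H .
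\end{equation}

The next three lemmas form an induction over the levels. They are proved in Appendices~\ref{app:explore}--\ref{app:run}.

\begin{lemma}\label{lem:explore}
Consider a completed call of \Explore$(H)$ whose steps lie in the segment. If $D(M)\le H$, then it accepts. If it accepts, then $D(M)\le3H$ and level $0$ is good and accurate.
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $D(M)\le H$, and let level $j-1$ be good and accurate. Then \Refine$(j)$ raises no alarm, and level $j$ is good. For every $U\subseteq\sX$ there is a function $F_U:\sS\to[0,B]$ such that, at all pairs $x=(s,\pi_{j,U}(s))$,
\begin{equation}\label{eq:progress}
\nabla_pF_U(x)\le-0.8\,g_{j-1}(x)+180\cdot
\begin{cases}\frac m{|U|}\,g_j(x)\ind_U(x)&\text{if }U\ne\emptyset,\\[2pt] \eps_j&\text{if }U=\emptyset.\end{cases}
\end{equation}
\end{lemma}

Inequality \eqref{eq:progress} is the reason for using the central path. The sum of $g_{j-1}(x_t)$ controls both the duration and the regret of a run. The sum of $g_j(x_t)\ind_U(x_t)$ measures the evidence gained at unchecked pairs. The inequality says that a fraction of order $|U|/m$ of the cost turns into such evidence, as in the coupon collector's problem.

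\begin{lemma}\label{lem:run}
Let $D(M)\le H$ and $\bxi\le10^{-5}\eps_i$, and let level $i-1$ be good and accurate. Consider \Run$(i,z)$ with $z\ge\iota$. Suppose that its first $n$ steps lie in the segment and form at most $z2^i$ intervals of consecutive steps.
\begin{enumerate}[label=(\alph*),nosep]
\item The run raises no alarm in these steps.
\item The sum of $\rho^*-r_t$ over these steps is at most $2Qz2^i+750\eps_in$.
\item If $z=z_i$ and $U=\emptyset$ after these steps, then the estimates computed from them make level $i$ accurate.
\end{enumerate}
\end{lemma}

Counting the marked intervals completes the induction and gives the first part of the analysis (Appendix~\ref{app:alarm}).

\begin{lemma}\label{lem:alarm}
Let $D(M)\le H$. Suppose that \Track$(H)$ raises an alarm after $N$ steps, all of which lie in the segment. Then $\xi>0$, $Hm=O(\xi^2N)$ and $HmS=O(\xi N)$.
\end{lemma}

For the second part, observe that an audit of level $i$ cannot succeed while the optimal average reward of the reference MDP exceeds $\gamma_i+\bxi$. This holds however the MDP has changed, and it does not require $H$ to bound the diameter. It leads to the following lemma (Appendix~\ref{app:track}).

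\begin{lemma}\label{lem:track}
If a call of \Track$(H)$ makes $N$ steps and meets $l'+1$ segments, then its regret is
\[
O\Big(\iota^{5/2}\sqrt{Hm(l'+1)N}+\iota^5HmS+\xi N\Big).
\]
\end{lemma}

Finally, the random starting times of the rounds ensure that $H^*$ soon becomes small (Appendix~\ref{app:epoch}).

\begin{lemma}\label{lem:epoch}
Suppose that an epoch makes $N$ steps and meets $l'+1$ segments. Let $D'<2D$ be the least power of two that bounds the diameters of their reference MDPs. Then the regret of the epoch is
\[
O\Big(\iota^{7/2}\sqrt{D'm(l'+1)N}+\iota^7(l'+1)D'mS+\xi N\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First consider the last epoch together with the epochs that meet at least two segments. There are at most $l+1$ of them, and their values of $l'+1$ sum to at most $2l+1$. By Lemma~\ref{lem:epoch} and the Cauchy--Schwarz inequality, their total regret is
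\[
O\Big(\iota^{7/2}\sqrt{Dm(l+1)T}+\iota^7(l+1)DmS+\xi T\Big).
\]

Every other epoch lies in one segment and ends with an alarm in a call of \Track$(4H^*)$. Let $M$ be the reference MDP, and let $N$ and $D'$ be as in Lemma~\ref{lem:epoch}. By Lemma~\ref{lem:explore}, \Explore$(D')$ never rejects in this epoch. The search therefore never passes $D'$, so $H^*\le D'$ and $4H^*\le8D$. Since $H^*$ was accepted, the same lemma gives $D(M)\le3H^*$, and hence $D'\le4H^*$. Thus Lemma~\ref{lem:alarm} applies.

If $\xi=0$, that lemma shows that there is no such epoch. Otherwise it gives $D'm=O(\xi^2N)$ and $D'mS=O(\xi N)$. By Lemma~\ref{lem:epoch} with $l'=0$, the epoch then has regret $O(\iota^7\xi N)$. Together, these epochs contribute $O(\iota^7\xi T)$.
\end{proof}

\section{Discussion and Further Directions}\label{sec:discussion}
When $T\ge(l+1)DS^3A$, the minimax regret for switching-MDPs is of order $\sqrt{DSA(l+1)T}$ up to logarithmic factors. The lower bound also holds for a learner that is told the diameter and the change-points. In this range, such knowledge therefore saves at most a polylogarithmic factor.

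We do not know whether the additive term $(l+1)DS^2A$ can be removed. It comes from estimating whole transition distributions, and as far as we know the question is open even for $l=0$. It would also be interesting to find out which bounds are possible in terms of the bias span, since our audits need every state to be reachable.

Our results are theoretical. The constants and the powers of $\iota$ were chosen to keep the proofs short, and they are too large for practical use. We have assumed that the planning problems are solved exactly and have not analyzed the running time.

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.
\bibitem[Alami et~al.(2023)]{alami} R.~Alami, M.~Mahfoud, and E.~Moulines. Restarted Bayesian online change-point detection for non-stationary Markov decision processes. arXiv:2304.00232, 2023.
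\bibitem[Auer et~al.(2019)]{auer} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}, 2019.
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.
\bibitem[Boone and Zhang(2024)]{boone} V.~Boone and Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In \emph{NeurIPS}, 2024.
\bibitem[Cao et~al.(2026)]{cao} Z.~Cao, T.~Wu, W.~Cui, L.~Ong, and B.~Xue. Anytime-valid runtime monitoring of learned barrier certificates. arXiv:2610.27726, 2026.
\bibitem[Chen et~al.(2019)]{chen} Y.~Chen, C.-W. Lee, H.~Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. In \emph{COLT}, 2019.
\bibitem[Cheung et~al.(2020)]{cheung} W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. In \emph{ICML}, 2020.
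\bibitem[Cover and Thomas(2006)]{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Foster and Rakhlin(2020)]{foster} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
\bibitem[Fruit et~al.(2018)]{fruit} R.~Fruit, M.~Pirotta, A.~Lazaric, and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In \emph{ICML}, 2018.
\bibitem[Gajane et~al.(2018)]{gajane} P.~Gajane, R.~Ortner, and P.~Auer. A sliding-window algorithm for Markov decision processes with arbitrarily changing rewards and transitions. arXiv:1805.10066, 2018.
\bibitem[Gerogiannis et~al.(2026)]{darling} A.~Gerogiannis, Y.-H. Huang, and V.~V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
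\bibitem[Giacobbe et~al.(2026)]{giacobbe} M.~Giacobbe, T.~A. Henzinger, K.~Kueffner, E.~Yu, and \DJ.~\v{Z}ikeli\'c. Runtime monitoring of supermartingale certificates. arXiv:2610.19701, 2026.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11:1563--1600, 2010.
\bibitem[Lee et~al.(2020)]{lee} C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.
\bibitem[Lee and Oh(2025)]{leeoh} H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025.
\bibitem[Mao et~al.(2020)]{mao} W.~Mao, K.~Zhang, R.~Zhu, D.~Simchi-Levi, and T.~Ba\c{s}ar. Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161, 2020.
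\bibitem[M\'enard et~al.(2021)]{menard} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. In \emph{ICML}, 2021.
\bibitem[Ortner et~al.(2019)]{ortner} R.~Ortner, P.~Gajane, and P.~Auer. Variational regret bounds for reinforcement learning. In \emph{UAI}, 2019.
\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem[Tarbouriech et~al.(2021)]{tarbouriech} J.~Tarbouriech, M.~Pirotta, M.~Valko, and A.~Lazaric. A provably efficient sample collection strategy for reinforcement learning. In \emph{NeurIPS}, 2021.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 86(1):1--27, 2024.
\bibitem[Wei and Luo(2021)]{wei} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In \emph{COLT}, 2021.
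\bibitem[Zamir et~al.(2026)]{zamir} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
\bibitem[Zhang and Ji(2019)]{zhangji} Z.~Zhang and X.~Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:transfer}}\label{app:basic}
We use the optimality equation \citep[Chapters 8 and 9]{puterman}. If $p$ is communicating and $\bar r$ is any real function on $\sX$, then the optimal average reward $\rho^*$ does not depend on the initial state, and some $h$ satisfies $\max_a(\bar r+\nabla_ph)(s,a)=\rho^*$ for all $s$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) Sum $\bar r\le\gamma-\min g-\nabla_pv$ along a trajectory of $M$. The expected reward of any policy in $n$ steps is at most $n(\gamma-\min g)+\spn v$.

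(b) If $\nabla_pf\le c$, then $f(s_t)-ct$ is a supermartingale under every policy. Start in $s$, follow a fastest policy to $s'$, and stop on arrival. This gives $f(s')-f(s)\le cD(M)$. Conversely, let $f(s)$ be $-c$ times the least expected time from $s$ to a fixed state $s'$. Then $\nabla_pf\le c$, and $\spn f=cD(M)$ for a suitable $s'$. For a solution $h$ of the optimality equation, $(\rho^*,h)$ has nonnegative slack. Hence $\nabla_ph\le1$ and $\spn h\le D(M)$.

(c) If $p$ is not communicating, then some nonempty proper subset $C$ of $\sS$ cannot be left. The function $f=-\beta\ind_C$ satisfies $\nabla_pf\le0$ for every $\beta>0$, so $w(p,c)=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We may assume that $\min f=0$. On $[0,B]$, the map $y\mapsto y-\alpha y^2/(20B)$ is increasing and $1$-Lipschitz, and it lies between $0.95y$ and $y$. This gives the first three claims.

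Fix $x=(s,a)$ and put $y(s')=f(s')-f(s)$. Since $f(s')^2-f(s)^2=2f(s)y(s')+y(s')^2$, equation \eqref{eq:bend} holds with $\theta_\alpha(x)=1-\alpha f(s)/(10B)$.

Put $\eta=\sqrt{p(\cdot|x)}-\sqrt{q(\cdot|x)}$, so that $p-q=2\sqrt p\,\eta-\eta^2$. At each $s'$,
\[
|(p-q)y|\le2\sqrt p\,|y|\,|\eta|+B\eta^2\le\frac{py^2}{\beta B}+(\beta+1)B\eta^2 .
\]
Summing over $s'$ gives \eqref{eq:hell}. Combining \eqref{eq:bend} for $\alpha=1$ with \eqref{eq:hell} for $\beta=40$ gives \eqref{eq:transfer}.

For \eqref{eq:width}, take any $f$ with $\nabla_qf\le c$. If its span exceeds $B$, scale it down to span $B$. This preserves the inequality because $c>0$. By \eqref{eq:transfer}, $\nabla_p\Phi f\le1.05c$. Hence $0.95\spn f\le1.05\,w(p,c)$, and $0.95/1.05>0.9$.
\end{proof}

\section{Concentration inequalities}\label{app:conc}
We regard the coins that start the rounds as drawn at the beginning of their epoch, and the marks as drawn at the beginning of their block. Let $\bE_t$ denote expectation given everything drawn or observed up to and including the choice of $a_t$. A quantity indexed by $t$ is \emph{predictable} if it is determined by this information. Since the adversary is oblivious, $(r_t,s_{t+1})$ has the conditional law prescribed by $M(t)$.

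We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^\iota$ with probability at most $e^{-\iota}$. We also use the following Chernoff bound. If the conditional means of a sequence of indicators $I_k$ sum to at most $\mu$, then with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:chernoff}
\textstyle\sum_kI_k\le2\mu+\iota .
\end{equation}
In the following propositions, $\sT$ is a predictable set of steps. Sums run over the steps of $\sT$ up to an arbitrary time, and the bounds hold for all these times at once.

\begin{proposition}\label{prop:drift}
Let $F_t:\sS\to[0,B]$ and $b_t,c_t\ge0$ be predictable, with $\nabla_{p^t}F_t(x_t)\le b_t-c_t$ for $t\in\sT$. With probability at least $1-e^{-\iota}$,
\[
\sum c_t\le2\sum b_t+2B(k+\iota)
\]
whenever the steps in the sums form at most $k$ intervals on each of which $F_t$ stays the same.
\end{proposition}
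\begin{proof}
Let $R_t=(B+F_t(s_{t+1}))/(B+F_t(s_t))$. The denominator lies in $[B,2B]$, so $\bE_tR_t\le1+b_t/B-c_t/(2B)$. Thus $\prod R_t\exp(c_t/(2B)-b_t/B)$ is a nonnegative supermartingale. On each of the intervals, the product of the $R_t$ telescopes and is at least $1/2$. Ville's inequality gives $\sum c_t/(2B)-\sum b_t/B\le\iota+k\log2$.
\end{proof}

\begin{proposition}\label{prop:hell}
Let $\sT$ lie in one segment, with reference MDP $(\bar r,p)$. With probability at least $1-2mTe^{-\iota}$, the following holds for all $x$ and $n\ge1$. The empirical law $\hat p(\cdot|x)$ of the successors of the first $n$ visits to $x$ in $\sT$ satisfies
\[
Bd_{p,\hat p}(x)\le8BS\iota/n+4\bxi .
\]
\end{proposition}
\begin{proof}
At each visit, couple the successor with an auxiliary state of conditional law $p(\cdot|x)$. By \eqref{eq:close}, this can be done so that the two differ with probability at most $\bxi/(2B)$. Extend the auxiliary states by independent draws to an i.i.d.\ sequence, and let $\tilde p$ be the empirical law of its first $n$ terms.

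The method of types \citep[Theorem 11.2.1]{cover} gives $\Pr(\mathrm{KL}(\tilde p\|p)>y)\le(n+1)^Se^{-ny}$. The squared Hellinger distance is at most the KL divergence. Hence $d_{p,\tilde p}\le2S\iota/n$ except with probability $e^{-\iota}$. By \eqref{eq:chernoff}, $d_{\tilde p,\hat p}\le\|\tilde p-\hat p\|_1\le2(\bxi/B+\iota/n)$ except with probability $e^{-\iota}$. Now use $d_{p,\hat p}\le2d_{p,\tilde p}+2d_{\tilde p,\hat p}$ and take a union bound over $x$ and $n\le T$.
\end{proof}

\begin{proposition}\label{prop:bet}
Let $\sT$ lie in one segment with $D(M)\le H$. Suppose that level $i$ is good and was computed before the first step of $\sT$, and that $\bxi\le10^{-5}\eps_i$. With probability at least $1-3e^{-\iota}$,
\begin{align}
\Big|\sum Y^i_t-\sum g_i(x_t)\Big|&\le\frac1{50}\sum g_i(x_t)+\frac\iota{\lambda_i},\label{eq:mean}\\
\sum\log(1+\lambda_iY^i_t)&\ge\frac{\lambda_i}2\sum g_i(x_t)-\iota.\label{eq:wealth}
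\end{align}
\end{proposition}
\begin{proof}
Write $Y=Y^i_t$, $g=g_i(x_t)$ and $\lambda=\lambda_i$. By \eqref{eq:good}, $|Y|\le50+50H\le B$, so $|\lambda Y|\le1/2$. By \eqref{eq:close}, $|\bE_tY-g|\le\bxi\le g/100$. Since $B\ge200$ and the level is good,
\[
\bE_tY^2\le5000+2\Gamma_pv_i(x_t)+2B\bxi\le80B+2\Gamma_pv_i(x_t)\le80Bg/\eps_i .
\]
Thus $\lambda\bE_tY^2\le g/100$. For $|y|\le1/2$ we have $e^y\le1+y+y^2$ and $(1+y)^{-1}\le1-y+2y^2$. It follows that
\[
\bE_te^{\pm\lambda Y}\le e^{\lambda(\pm g+g/50)},\qquad \bE_t(1+\lambda Y)^{-1}\le e^{-\lambda g/2}.
\]
Apply Ville's inequality to the three resulting supermartingales.
\end{proof}

\paragraph{The event of probability $1-\delta$.}
Each probabilistic bound in Appendices~\ref{app:explore}--\ref{app:epoch} belongs to an epoch, a call of \Explore, a block or a run. It is applied conditionally on the past at the start of that object. If its hypotheses cease to hold at some step, for example because the segment ends, we stop $\sT$ before that step. This keeps $\sT$ predictable.

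At most $T$ objects of each of the four kinds make a step. For each object, the failure probabilities of the bounds we use sum to at most $25mT^2e^{-\iota}$. All bounds therefore hold together with probability at least $1-100mT^3e^{-\iota}\ge1-\delta$. We argue on this event from now on.

\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}
By Proposition~\ref{prop:hell}, at the start of every episode,
\begin{equation}\label{eq:d0}
Bd_{p,\hat p}\le4\cdot10^{-5}(K/n+1).
\end{equation}
At unvisited pairs this holds because $d_{p,\hat p}\le2$. At every pair $(s,a)$ with $u(s)<B$, the definition of $u$ gives $\nabla_{\hat p}u\le1-K/n$. At these pairs, \eqref{eq:transfer} and \eqref{eq:d0} give
\begin{equation}\label{eq:u}
\nabla_p\Phi u\le2-0.8\frac Kn-\frac{\Gamma_pu}{40B}.
\end{equation}

\paragraph{The output.}
Suppose that the call stops with $\max u<B$. Then \eqref{eq:u} holds at all pairs, so
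\[
g_0\ge47+0.8\frac Kn+\frac{\Gamma_pv_0}{40B}.
\]
Thus level $0$ is good, and $Bd_{p,\hat p}\le g_0/1000$. By \eqref{eq:hell} with $\beta=800$,
\[
|\hat g-g_0|\le1+\frac{\Gamma_pv_0}{800B}+0.04\Big(\frac Kn+1\Big)\le\frac{g_0}{20}.
\]
So level $0$ is accurate. If $D(M)\le H$, the call accepts by \eqref{eq:empwidth}. Conversely, if it accepts, then $w(\hat p,g_0)\le120H/0.95$. Applying \eqref{eq:width} with the two laws exchanged gives $w(p,g_0)\le141H$. Since $g_0\ge47$, Lemma~\ref{lem:dual}(b) gives $D(M)\le3H$.

\paragraph{The duration.}
Let $D(M)\le H$. It remains to show that the call does not reach its time limit. Consider an episode with $\max u=B$. At states with $u(s)=B$ we have $\nabla_p\Phi u\le0$. Together with \eqref{eq:u}, this gives $\nabla_p\Phi u\le2$ everywhere. Hence $0.95\spn u\le2H$, and so $\min u>0$.

The definition of $u$ now shows that $\nabla_{\hat p}(-u)\le K/n-1$ at every pair played in the episode. By \eqref{eq:transfer}, \eqref{eq:d0} and \eqref{eq:close},
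\[
\nabla_{p^t}\Phi(-u)(x_t)\le\frac{2K}{n(x_t)}-\frac12 .
\]
Each completed episode doubles a count or raises it from $0$ to $1$. So there are at most $1+m(1+\log_2T)\le m\iota$ episodes. A pair with count $n\ge1$ receives $k\le n$ visits in an episode, and $k/n\le\log_2((n+k)/n)$. Therefore $\sum_t1/n(x_t)\le m(1+\log_2T)\le m\iota$. By Proposition~\ref{prop:drift}, the number $N$ of steps satisfies
\[
N/2\le4Km\iota+2B(m\iota+\iota)\le5Km\iota .
\]
Hence $N<11Km\iota$.\qed

\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}
Write $\eps=\eps_j$ and $(\gamma,v,g)=(\gamma_{j-1},v_{j-1},g_{j-1})$.

\paragraph{\Refine\ is well defined.}
This paragraph uses only that $\hat p$ is communicating and $\hat g>0$. The stationary state-action distribution of the uniformly random policy under $\hat p$ is feasible and positive. So the minimizer $\nu$ exists and is positive. The gradient $\hat g-\psi$ at $\nu$ lies in the span of the constraint vectors, which is \eqref{eq:kkt}. Averaging with $\nu$ gives
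\begin{equation}\label{eq:avg}
\langle\nu,\hat g\rangle=\kappa+\eps,\qquad\langle\nu,b_U\rangle=\eps\quad\text{for all }U .
\end{equation}
The optimal average reward of $\sigma b_U-\hat g$ under $\hat p$ is continuous in $\sigma$ and negative at $\sigma=0$. Averaging the optimality equation with $\nu$ shows that it is at least $\sigma\eps-(\kappa+\eps)$. Hence $\sigma_U$ and $f_U$ exist, and $\sigma_U\le(\kappa+\eps)/\eps$.

\paragraph{Preliminary bounds.}
Under the hypotheses of the lemma, $\hat g\ge0.95g\ge1.9\eps$. Also, $\hat p$ is communicating by \eqref{eq:empwidth} and Lemma~\ref{lem:dual}(c). So no alarm is raised, and $\kappa>0$ by \eqref{eq:avg}. By \eqref{eq:kkt} and \eqref{eq:policy}, $\nabla_{\hat p}f\le\hat g$ and $\nabla_{\hat p}f_U\le\hat g$. By \eqref{eq:empwidth}, $f$ and $f_U$ therefore have span at most $B$. In each use of \eqref{eq:transfer} below, $\theta_1\in[0.9,1]$ and $41Bd_{p,\hat p}\le0.05g$.

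\paragraph{An intermediate certificate.}
Put $\gamma'=\gamma-0.8\kappa$ and $v'=v+0.9\Phi f$, and let $g'$ be their slack in $M$. By \eqref{eq:transfer} and \eqref{eq:kkt},
\[
\nabla_p\Phi f\le\theta_1(\hat g-\kappa-\psi)+0.05g\le1.1g-0.9\kappa-0.9\psi .
\]
Therefore
\begin{equation}\label{eq:gprime}
g'=g-0.8\kappa-0.9\nabla_p\Phi f\ge0.01g+0.01\kappa+0.81\psi\ge0.8\psi .
\end{equation}
Lemma~\ref{lem:dual} gives $\gamma'\ge\rho^*$ and $\spn v'\le50H$. Put $\kappa^*=\gamma-\rho^*$, which lies in $[0,100\eps]$. Then $0.8\kappa\le\kappa^*$, so $\kappa\le125\eps$ and $\sigma_U\le126$.

\paragraph{The gap shrinks.}
Let $h$ be as in Lemma~\ref{lem:dual}(b). Then $\nabla_p(h-v)\le g-\kappa^*$, so $\spn(h-v)\le B$ by \eqref{eq:good}. Applying \eqref{eq:transfer} with the two laws exchanged gives
\[
\nabla_{\hat p}\Phi(h-v)\le1.05g-0.9\kappa^* .
\]
The left side has mean zero under $\nu$. Using $g\le\hat g/0.95$ and \eqref{eq:avg}, we obtain $\kappa+\eps\ge0.8\kappa^*$. Hence
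\[
\gamma_j-\rho^*=\kappa^*-0.8\kappa+2\eps\le0.36\kappa^*+2.8\eps\le50\eps .
\]
Since $\eps\le1/2$, we also have $\gamma_j\le50$.

\paragraph{The new slack.}
By \eqref{eq:bend} and $\nabla_pv'=\gamma'-\bar r-g'$,
\[
g_j=2\eps+(1-\theta_\eps)(\gamma'-\bar r)+\theta_\eps g'+\frac\eps{20B}\Gamma_pv'
\ \ge\ \eps+0.7\psi+\frac\eps{40B}\Gamma_pv_j .
\]
Here we used $\gamma'-\bar r\ge-1$, $0\le1-\theta_\eps\le\eps/10$ and \eqref{eq:gprime}. Thus level $j$ is good.

\paragraph{The policies.}
Let $F_U=\Phi(-f_U)$. At the pairs $(s,\pi_{j,U}(s))$, \eqref{eq:transfer} and \eqref{eq:policy} give
\[
\nabla_pF_U\le\theta_1(\sigma_Ub_U-\hat g)+0.05g\le126\,b_U-0.8g .
\]
Since $\psi\le g_j/0.7$ and $126/0.7=180$, this proves \eqref{eq:progress}.\qed

\section{Proof of Lemma~\ref{lem:run}}\label{app:run}
Level $i$ is good by Lemma~\ref{lem:refine}. We apply Proposition~\ref{prop:bet} at level $i$ to the visits of the run to each single pair. We also apply it at level $i-1$ to all steps of the run. Let $U_t$ be the set $U$ at the start of step $t$, and let $n_\emptyset$ be the number of the $n$ steps with $U_t=\emptyset$.

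If $x$ is still in $U$ after $k$ visits, then \eqref{eq:wealth} gives $kg_i(x)\le2(z+\iota)/\lambda_i\le4z/\lambda_i$. One more visit adds at most $B\le z/\lambda_i$. So the sum of $g_i(x)$ over all steps with $x_t=x\in U_t$ is at most $5z/\lambda_i$.

Number the pairs in reverse order of removal, starting with those that have not been removed. While the $k$-th pair belongs to $U_t$, we have $|U_t|\ge k$. Hence
\[
\sum_{t:\,x_t\in U_t}\frac m{|U_t|}\,g_i(x_t)\le\frac{5mz}{\lambda_i}\sum_{k=1}^m\frac1k\le\frac{5m\iota z}{\lambda_i}.
\]
By \eqref{eq:progress} and \eqref{eq:close}, Proposition~\ref{prop:drift} applies with $F_t=F_{U_t}$, with $c_t=g_{i-1}(x_t)/2$, and with $b_t$ equal to the last term of \eqref{eq:progress}. The steps form at most $z2^i+m$ intervals on which $U_t$ stays the same. Since $3600m\iota/\lambda_i=1.44Q2^i$, we obtain
\begin{equation}\label{eq:cost}
\sum_tg_{i-1}(x_t)\le\frac{3600m\iota z}{\lambda_i}+720\eps_in_\emptyset+4B(z2^i+m+\iota)\le1.5Qz2^i+720\eps_in_\emptyset .
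\end{equation}

(a) We have $g_{i-1}\ge2^{1-i}$. Applied to the steps before $U$ becomes empty, \eqref{eq:cost} shows that there are at most $0.75Qz4^i$ of them. So the run raises no alarm.

(b) We have $\rho^*\le\gamma_{i-1}$, and the terms $v_{i-1}(s_t)-v_{i-1}(s_{t+1})$ telescope on each interval. By \eqref{eq:mean} and \eqref{eq:cost},
\[
\sum_t(\rho^*-r_t)\le\sum_tY^{i-1}_t+Bz2^i\le1.02\sum_tg_{i-1}(x_t)+\frac\iota{\lambda_{i-1}}+Bz2^i\le2Qz2^i+750\eps_in .
\]

(c) Fix $x$, write $g=g_i(x)$, and let $k$ be the number of visits to $x$. When $x$ was removed, the sum of $\log(1+\lambda_iY^i_t)$ over its visits was at least $z_i$. Since $\log(1+y)\le y$, \eqref{eq:mean} gives $z_i\le1.02\lambda_ikg+\iota$. Hence $1/k\le2\lambda_ig/z_i$. As $\iota\ge20$, we have $z_i\ge80\iota\max\{1,S\eps_i\}$. Now \eqref{eq:mean} and Proposition~\ref{prop:hell} give
\[
|\hat g(x)-g|\le\frac g{50}+\frac{2\iota g}{z_i}\le\frac g{20},\qquad
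Bd_{p,\hat p}(x)\le\frac{S\iota\eps_i}{500z_i}\,g+4\bxi\le\frac g{1000}.
\]
So level $i$ is accurate.\qed

\section{Proof of Lemma~\ref{lem:alarm}}\label{app:alarm}
By Lemma~\ref{lem:explore}, the initial call of \Explore\ accepts, and level $0$ is good and accurate. Consider a block $j$ with $\bxi\le10^{-5}\eps_j$, and suppose that all lower levels are good and accurate. We show that the block raises no alarm, and that level $j$ is good and accurate at its end.

By Lemma~\ref{lem:refine}, \Refine$(j)$ raises no alarm and level $j$ is good. The conditions \eqref{eq:checks} follow from \eqref{eq:good} and from $\gamma_i\le\rho^*+50\eps_i$.

\paragraph{Interruptions.}
In an $i$-interval, the expected number of marked intervals of lower level is $\sum_{1\le k<i}4^{i-k}q_{kj}\le2^i/8$. By \eqref{eq:chernoff}, the steps of its audit form at most $1+2^i/4+\iota\le\iota2^i$ intervals. The expected number of all marked intervals in the block is $\sum_{i\le j}q_{ij}N_j/n_i\le z_j2^j/(4\iota)$. So the steps of the main run form at most $1+z_j2^j/(2\iota)+\iota\le z_j2^j$ intervals. Lemma~\ref{lem:run} therefore applies to every run of the block, and none of them raises an alarm.

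\paragraph{The main run finishes.}
Let $k_i$ be the number of marked $i$-intervals. By \eqref{eq:chernoff}, $k_i\le2q_{ij}N_j/n_i+\iota$. Since $\sum_iq_{ij}\le1/4$, $q_{ij}\eps_i=\eps_j/8$ and $N_j\ge8\iota n_j$,
\[
\sum_{i=1}^jk_in_i\le\frac{N_j}2+\frac43\iota n_j\le\frac34N_j,\qquad
\sum_{i=1}^jk_i\eps_in_i\le\frac j4\eps_jN_j+2\iota\eps_jn_j\le\frac{j+1}4\eps_jN_j .
\]
By the first bound, the main run is assigned at least $N_j/4=Qz_j4^j$ steps. It raises no alarm, so it ends with $U=\emptyset$. Level $j$ is then accurate by Lemma~\ref{lem:run}(c).

\paragraph{The reward test.}
By Lemma~\ref{lem:run}(b), the sum of $\rho^*-r_t$ is at all times at most $751\eps_in_i$ for an audit of level $i$, and at most $751\eps_jN_j$ for the main run. Hence, throughout the block,
\[
\sum_t(\gamma_j-r_t)\le\Big(50+751+751\,\frac{j+1}4\Big)\eps_jN_j\le1200j\eps_jN_j .
\]
This completes the induction.

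The alarm must therefore occur in a block $j$ with $\eps_j<10^5\bxi\le0.1$. In particular, $\xi>0$ and $j\ge2$. Block $j-1$ was completed, so $N\ge N_{j-1}\ge Hm\max\{\eps_j^{-2},S\eps_j^{-1}\}$. Since $\eps_j=O(\xi)$, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
Let $\bar\rho(t)$ be the optimal average reward of the reference MDP at step $t$. The certificate from Lemma~\ref{lem:dual}(b) for that MDP has slack at least $-\xi$ in $M(t)$. Hence $\rho^*(t)\le\bar\rho(t)+\xi$.

Consider a block $j$ in which $N'_j\ge1$ steps are made, and suppose that they meet $l_j+1$ segments. The conditions \eqref{eq:checks} hold for this block and for all earlier ones. By the reward test,
\begin{equation}\label{eq:seen}
\sum_t(\gamma_j-r_t)\le1200j\eps_jN_j+50 .
\end{equation}
For $1\le i\le j$, let $T_i$ be the number of steps made in the block with $\bar\rho(t)>\gamma_i+\bxi$. Suppose that $\bar\rho(t)>\gamma_j+\bxi$, and take the least $i$ with $\bar\rho(t)>\gamma_i+\bxi$. Then $i\ge1$ because $\gamma_0=50$, and $\bar\rho(t)\le\gamma_{i-1}+\bxi\le\gamma_j+100\eps_i+\bxi$ by \eqref{eq:checks}. Therefore
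\begin{equation}\label{eq:unseen}
\sum_t(\rho^*(t)-\gamma_j)\le(\xi+\bxi)N'_j+100\sum_{i=1}^j\eps_iT_i .
\end{equation}

\paragraph{Bounding $T_i$.}
Call an $i$-interval \emph{exposed} if it lies in one segment and $\bar\rho>\gamma_i+\bxi$ there. This property is determined before the marks of the block are drawn. Call an $i$-interval \emph{tested} if it is marked and at most half of it is covered by marked intervals of lower level. The expected covered fraction is at most $\sum_{k<i}q_{kj}\le1/4$. By Markov's inequality, each $i$-interval is tested with probability at least $q_{ij}/2$. Different $i$-intervals involve disjoint sets of marks, so these events are independent. If there are at least $2\iota/q_{ij}$ exposed intervals, then one of the first $2\iota/q_{ij}$ is tested, except with probability $e^{-\iota}$.

In an exposed interval, Lemma~\ref{lem:dual}(a) gives a pair $x$ at which $(\gamma_i,v_i)$ has slack less than $-\bxi$ in the reference MDP. By \eqref{eq:checks} and \eqref{eq:close}, $|\lambda_iY^i_t|<1$ and $\bE_tY^i_t\le0$ at each visit to $x$. In the audit of this interval, $Z(x)$ is thus a nonnegative supermartingale. Except with probability $e^{-\iota}$ it stays below $e^\iota$, and $x$ stays in $U$. If the interval is tested, its audit is assigned at least $n_i/2=Q\iota4^i$ steps. The call of \Track\ therefore ends no later than this interval.

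It follows that the steps of the block meet at most $2\iota/q_{ij}$ exposed intervals. They meet at most $l_j+1$ intervals of level $i$ that do not lie in one segment. Hence
\[
\eps_iT_i\le\frac{2\iota\eps_in_i}{q_{ij}}+\eps_i\min\{N'_j,(l_j+1)n_i\}\le2\eps_jN_j+\sqrt{2Q\iota(l_j+1)N'_j}.
\]
For the last step we used $2\iota\eps_in_i/q_{ij}=32Q\iota^22^j$ and $\eps_i^2n_i=2Q\iota$, and we bounded the minimum by the geometric mean.

\paragraph{Summing over the blocks.}
By \eqref{eq:seen} and \eqref{eq:unseen}, block $j$ has regret
\[
O\Big(j\eps_jN_j+j\sqrt{Q\iota(l_j+1)N'_j}+\xi N'_j\Big).
\]
Let $J$ be the last block in which a step is made. If $J\ge2$, then $T\ge N\ge N_{J-1}\ge4Q\iota^24^J$. In all cases, $J\le\iota$ and
\[
\sum_{j=1}^J\eps_jN_j\le16Q\iota^2\sum_{j=1}^J(2^j+S)=O\big(\iota\sqrt{QN}+\iota^3QS\big).
\]
Also $\sum_j(l_j+1)\le l'+\iota$. By the Cauchy--Schwarz inequality, the blocks have total regret $O(\iota^2\sqrt{Q(l'+1)N}+\iota^4QS+\xi N)$. The initial call of \Explore\ adds at most $\tau H$. Since $Q=O(Hm\iota)$ and $\tau=O(mS\iota^2)$, the lemma follows.\qed

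\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
Put $\omega=2\tau D'$ and $n^*=64\iota\omega(l'+1)$. If $N\le2n^*$, the regret is at most $2n^*=O(\iota^3(l'+1)D'mS)$ and we are done. So let $N>2n^*$. We claim that $H^*\le D'$ after $2n^*$ steps.

The values $l'$ and $D'$ depend on when the epoch ends. We therefore fix them first and take a union bound over the at most $T^2$ pairs with $2n^*\le T$. For a fixed pair, suppose that the $2n^*$ steps from the start of the epoch lie within the horizon and meet at most $l'+1$ segments. This condition is determined at the start of the epoch.

Split the steps $n^*+1,\dots,2n^*$ into $32\iota(l'+1)$ windows of length $2\omega$. At least $16\iota(l'+1)$ of these windows each lie in one segment. At each of their steps, a round starts with probability between $8\iota/n^*$ and $16\iota/n^*$. Consider the event that exactly one round starts in a given window, and that it starts in the first half. Its probability is at least
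\[
\omega\cdot\frac{8\iota}{n^*}\Big(1-2\omega\cdot\frac{16\iota}{n^*}\Big)\ge\frac1{16(l'+1)}.
\]
The coins of different windows are independent. So, except with probability $e^{-\iota}$, the event occurs in a window that lies in one segment.

The calls \Explore$(1)$, \Explore$(2)$, \dots, \Explore$(D')$ take fewer than $\omega$ steps together. Those that are made in this round are therefore completed within the window. By Lemma~\ref{lem:explore}, \Explore$(D')$ accepts if it is called. If it is not called, then $H^*\le D'$ already. This proves the claim.

The steps up to the first moment with $H^*\le D'$ contribute regret at most $2n^*$. This moment is the end of a search, so no call of \Track\ is in progress then. Each later search takes at most $\tau D'$ steps, and each later call of \Track\ has $H\le4D'\le8D$. By \eqref{eq:chernoff}, the epoch has at most $32\iota(1+\log T)+\iota\le33\iota^2$ rounds. By Lemma~\ref{lem:track} and the Cauchy--Schwarz inequality, the remaining regret is
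\[
O\Big(\iota^{5/2}\sqrt{D'm(l'+\iota^2)N}+\iota^7D'mS+\xi N\Big).
\]
Adding $2n^*$ gives the stated bound.\qed

\section{Proofs of Corollaries~\ref{cor:switch} and~\ref{cor:variation}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:switch}]
The first bound is Theorem~\ref{thm:main} with $\xi=0$. For the second, use $\Delta(T)\le T$ and $\min\{T,(l+1)DS^2A\}\le S\sqrt{DA(l+1)T}$. Under the stated condition on $T$, each of the first two terms in Theorem~\ref{thm:main} is at most $\eps T/2$ if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variation}]
If $V=0$, apply Theorem~\ref{thm:main} with $l=\xi=0$. Otherwise put
\[
\xi=\Big(\frac{DSAV}T\Big)^{1/3}+\Big(\frac{DS^2AV}T\Big)^{1/2}.
\]
Start a new segment whenever the part of $V$ accumulated since the first step of the current segment exceeds $\xi$. Take the first MDP of each segment as its reference. The sequence is then $(l,\xi,D)$-switching with $l\le V/\xi$. Theorem~\ref{thm:main} gives
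\[
\Delta(T)=\tO\Big(\sqrt{DSAT}+DS^2A+\sqrt{DSAVT/\xi}+DS^2AV/\xi+\xi T\Big).
\]
Each of the last three terms is at most $(DSAV)^{1/3}T^{2/3}+S\sqrt{DAVT}$.
\end{proof}

\end{document}
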